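# Exact Vector-valued Average Consensus at Linear Cost on Suitably Designed Matrix-weighted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector-valued privacy-preserving consensus algorithm of Pan et al. lifts the agent states and couples them through switching, low-rank weights built from one orthogonal set of vectors. This paper examines what that orthogonality costs in communication. We consider $n$ agents with states in $\mathbb R^D$, positive semi-definite weights scheduled in advance, and a step size $\sigma$ with $\sigma L\preceq I$, where $L$ is the Laplacian. With one orthogonal set, reaching the exact average requires $D\log_2 n$ transmitted real numbers per agent on average, on every graph. We show that non-orthogonal directions remove the logarithm whenever $D\ge2$. For every $n$, there is a graph of bounded degree on which the exact average is reached with each agent transmitting $O(D)$ real numbers. This order is optimal, although our constant is very large. Each step merely moves two neighbors to their midpoint along one direction. For $D\ge2$, we also show that $O(Dn^3)$ such steps suffice on every connected graph, and that this order is optimal on paths.

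## 1. Introduction

In a matrix-weighted consensus protocol, an agent needs to know a neighbor's state only along the range of their edge weight. Pan et al. [13] use this fact for privacy-preserving average consensus. They append virtual coordinates to each state and switch among weights of rank two, which also keeps the messages short. After an initial step, all their weights are combinations of the projections onto the vectors of a fixed orthogonal set $\mathfrak V$.

Such weights commute. In the basis $\mathfrak V$, the network therefore splits into independent scalar networks, and the virtual coordinates do nothing to help the real ones converge. This raises a question: *if the directions need not be orthogonal, how many low-rank messages does average consensus require?*

### Literature Review

Work on matrix-weighted consensus has mainly sought conditions for asymptotic convergence, on fixed networks [18] and on switching ones [14, 17].

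Finite-time averaging is well understood for scalar midpoint gossip. Shi et al. [16] proved that it can be exact only when $n$ is a power of two. In that case every agent must take part in at least $\log_2 n$ steps, and the hypercube schedule attains this bound. Ko and Gao [10] and Ko [9] allowed more general weights and bounded the length of factorizations of the averaging matrix. Further constructions use stochastic matrices with positive diagonals [6], averaging over cliques [11], or hierarchically banded factors [7].

For doubly stochastic steps, entropy forces a total of order $n\log n$ messages; see [4, 12] for the corresponding bounds for random gossip. Enlarging the state is known to accelerate asymptotic averaging by means of non-reversible Markov chains [8]. We are not aware of an earlier exact scheme of linear cost whose steps are symmetric, non-expansive averaging operations.

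**Contributions.** We show that a second coordinate removes the $n\log n$ barrier. For $D\ge2$ and every $n$, midpoint steps along single directions reach the exact average on a suitable graph of bounded degree, with $O(D)$ steps per agent (Theorem 1). On the complete graph, the optimal cost is thus $\Theta(Dn)$, whereas orthogonal weights need at least $\frac12Dn\log_2n$ (Theorem 2). For $D\ge2$, the worst case over all connected graphs is $\Theta(Dn^3)$ (Theorem 3).

The main idea is to use one coordinate as a memory while another is being averaged. A bounded number of rounds on an expander leaves a small error. That error is computed in the memory and then subtracted. The difficulty is that every available operation attenuates the stored numbers, so the total attenuation must be bounded independently of $n$.

These results have two implications. First, a single virtual coordinate changes the order of the cost of scalar averaging. Second, the new schedules can replace the periodic phase of [13] without affecting its privacy argument (Remark 3). Unrestricted algorithms can of course sum along a spanning tree at linear cost. Our point is that the consensus protocol itself attains this order, with no variables besides the state.

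The problem is formulated in §2 and the algorithm is described in §3. Exact consensus is proved in §4. Lower bounds and general graphs are treated in §5. An example is given in §6, and §7 concludes.

## 2. Notation and Problem Formulation

Write $\underline n=\{1,\dots,n\}$ and $J_n=\frac1n\mathbf 1\mathbf 1^\top$; the subscript is dropped when the size is clear. Norms are Euclidean or spectral, and $\mathrm i$ is the imaginary unit. A permutation $\pi$ has the matrix $\Pi$ given by $(\Pi y)(u)=y(\pi(u))$. Constants in $O(\cdot)$ are absolute, and real arithmetic is exact.

### 2.1. Matrix-weighted Average Consensus

There are $n\ge2$ agents on an undirected graph. Agent $i$ has a state $x_i\in\mathbb R^D$, where $D=d+d'$ counts real and virtual coordinates together. All coordinates have arbitrary initial values. The protocol is

$$x_i(k+1)=x_i(k)+\sigma\sum_{j\in\mathcal N_i}A_{ij}(k)\big(x_j(k)-x_i(k)\big),\tag{1}$$

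where $\sigma>0$ and $A_{ij}(k)=A_{ji}(k)\succeq0$. Equivalently, $x(k+1)=(I-\sigma L(k))x(k)$, where $L(k)$ is the matrix-valued Laplacian. The protocol preserves $\sum_ix_i$.

**Definition 1.** A *schedule* is a finite sequence of weights, chosen independently of the states, such that $\sigma L(k)\preceq I$ for all $k$.

- It is *exact* if its transition matrix $\Phi$ equals $J_n\otimes I_D$.
- It is *orthogonal* if all its weights are diagonal in one orthonormal basis.
- Its *cost* is $\sum_k\sum_{\{i,j\}}\operatorname{rank}A_{ij}(k)$.

A weight of rank $\rho$ requires each endpoint to send $\rho$ real numbers. The cost is thus half the number of transmitted numbers. The weights of [13] for $k\ge1$ are orthogonal, and so is every schedule with $D=1$.

### 2.2. Consensus by Exchanges

**Definition 2.** An *exchange along* $v\ne0$ between agents $i$ and $j$ is the step in which

$$\sigma A_{ij}=\frac12\,\frac{vv^\top}{v^\top v}$$

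and all other weights vanish.

An exchange preserves $x_i+x_j$ and projects $x_i-x_j$ onto $v^\perp$. Its matrix $\sigma L$ is an orthogonal projection, and its cost is one. It is linear, and it commutes with a common translation of the two states.

### 2.3. Objectives

We seek exact schedules of the least possible order of cost. Our upper bounds use exchanges only. Our lower bounds on the cost allow the general weights of Definition 1.

## 3. Algorithm Design

In this section $D=2$, and we identify $\mathbb R^2$ with $\mathbb C$. Any two agents may exchange, and the communication graph will consist of the pairs that are actually used.

**Definition 3.** A *pass* on a set of agents is a sequence of exchanges among them with the following properties for every initial state.

- (P1) At the end, their real parts are equal.
- (P2) If their imaginary parts are equal at the start, they are equal at the end.

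A pass followed by a second pass with the two axes interchanged is an exact schedule.

A set of $2^p$ agents can average its real parts without changing any imaginary part. It suffices to exchange along $1$ over the $p$ directions of a hypercube in turn. Imaginary parts can be averaged in the same way. We use this only on sets of bounded size.

### 3.1. Virtual State Memory

*Step 1: Storing and processing numbers.*

A *cell* is an ordered pair of agents. If their states are $c+z$ and $c-z$, the cell has *center* $c$, *content* $z$ and *value* $\operatorname{Im}z$. Exchanges along $1$ never change the value of a cell.

A *transfer* from one cell to a disjoint cell consists of four exchanges along $\mathrm i$: inside the target, between the two first agents, between the two second agents, and inside the source. The target receives half the value of the source, and the source is left with value zero. No real part changes.

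**Definition 4.** A *gate* is a linear map on lists of real numbers that is composed of reorderings and the following operations:

- (a) replace two entries $\xi,\eta$ by $(\xi+\eta)/\sqrt2$ and $(\xi-\eta)/\sqrt2$;
- (b) multiply an entry by a constant in $[-1,1]$;
- (c) append a zero;
- (d) delete an entry.

Its *length* is the total number of inputs, outputs and operations.

Put $\kappa=1/32$. A *program* is a sequence of instructions acting on a list. Each instruction removes some entries $\xi$ and inserts $\kappa M\xi$, where $M$ is a gate. The list may be reordered freely.

The factor $\kappa$ is the attenuation suffered when a gate is carried out by exchanges (Lemma 3). We record three consequences of the definition.

1. The transpose of a gate is a gate of the same length. Reversing a program and transposing its gates therefore computes the transposed matrix.
2. If $p$ is a power of two, the normalized Walsh–Hadamard matrix of order $p$ is a gate. Hence so is every matrix that is diagonal in the Walsh basis with eigenvalues in $[-1,1]$.
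3. For such $p$, the map $\xi\mapsto p^{-1/2}(\xi,\dots,\xi)$ and its transpose are gates. Thus a gate can make up to $p$ copies of a list, or add up to $p$ lists, with a factor $p^{-1/2}$.

### 3.2. Dynamic Edge Weights

*Step 2: Mixing and correcting.*

Put $\Lambda=2^{12}$ and $\gamma=\kappa/\sqrt2$. In §4 we fix absolute constants $r,q,\Delta$, all powers of two. For each $m=q^\ell$ with $\ell\ge1$, we construct:

- a mean $W$ of $r$ permutation matrices, with permutations $\pi_1,\dots,\pi_r$ of $\underline m$;
- an oriented multigraph $X$ on $\underline m$ with all degrees less than $\Delta$, where loops are allowed and count twice;
- a matrix $F$ with $FB=\gamma(I-J_m)$, where $(By)_e=y(u)-y(v)$ for each edge $e=(u,v)$ of $X$.

Both $\Lambda(W-J)$ and $F$ will be computed by programs with $O(m)$ instructions and gates of bounded length.

Take $n=Km$ agents, arranged in $m$ *blocks* of size $K$. Each agent has one of $K$ permanent roles, and every block contains one agent of each role. Disjoint sets of roles are reserved for *ports*, for a *processor*, and for *memory*. The memory agents are paired into cells once and for all.

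Independently, the roles are divided into $r$ classes of equal size. To *regroup* means to form new blocks: the new block $u$ takes the agents of class $a$ from the old block $\pi_a(u)$, for each $a\in\underline r$. This is only a relabeling.

The power of two $K$ and an integer $\tau\ge1$ are absolute constants, fixed in §4. Define

$$N=I-\frac{B^\top B}{2K},\qquad Z=-\frac{32K}{\gamma^2}\,F^\top N(W-J)^\tau NF.\tag{2}$$

**Algorithm 1 (a pass on $Km$ agents).**

1. **Initialize.** Average the real parts in each block.
2. **Read.** For each edge $(u,v)$ of $X$, form a cell from a port of block $u$ and a port of block $v$, in this order, using no port twice. Inside it, exchange along $\mathrm i$, then $1-\mathrm i$, then $1$. Transfer its value to a memory cell. When all edges are done, average the real parts in each block.
3. **Compute.** Run a program for $Z$ on the stored values, using the $m$ processors in cyclic order.
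4. **Mix.** Repeat $\tau$ times: regroup, then average the real parts in each block.
5. **Write.** Form port cells as in line 2, using the current blocks. Transfer the output indexed by each edge to the cell of that edge. Inside it, exchange along $1$, then $1-\mathrm i$, then $\mathrm i$. When all edges are done, average the real parts in each block.

Whenever a value is to be stored, we choose a free memory cell that has been used least often. None of these choices depends on the states.

## 4. Average Consensus Analysis

We first state the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n\ge2$ and $D\ge2$, there are a graph on $n$ agents with maximum degree at most $C$, and an exact schedule of exchanges on it, in which every agent takes part in at most $CD$ exchanges.*

The proof needs five lemmas. The first three show that exchanges can run programs, and the last two supply the programs.

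The first lemma is the classical fact that a sequence of projections can turn a vector with little loss, as in a chain of polarizers or in the Zeno dragging of Aharonov and Vardi [1].

**Lemma 1.** *Let $\delta,\zeta\in\mathbb C$ with $|\zeta|<1$. Some sequence of at most $\lceil5/(1-|\zeta|)\rceil+2$ exchanges between two agents changes their difference from $\xi\delta$ to $\xi\zeta\delta$, for every real $\xi$. For $\zeta\in[0,1]$, two exchanges suffice.*

*Proof.* By linearity, take $\xi=1$ and $\delta\ne0$. Projecting a vector onto the line at angle $\psi$ to it multiplies it by $e^{\mathrm i\psi}\cos\psi$. Two projections, with angles $\psi$ and $-\psi$, thus give any factor in $[0,1]$.

In general, write $\zeta=|\zeta|e^{\mathrm i\phi}$ with $|\phi|\le\pi$, and let $p=\lceil5/(1-|\zeta|)\rceil$. Then $p$ projections with angle $\phi/p$ give a factor with argument $\phi$ and modulus

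$$\cos^p(\phi/p)\ge1-\frac{\pi^2}{2p}\ge|\zeta|.$$

Two more projections adjust the modulus. ∎

**Lemma 2.** *Let $a,b\in\mathbb C^p$ with $\|b\|<\|a\|$, and consider $p$ disjoint cells with a common center. Some sequence of exchanges, depending only on $a$ and $b$, preserves the center and changes the contents from $\xi a$ to $\xi b$, for every real $\xi$.*

*Proof.* By linearity and translation, take $\xi=1$ and center zero. For any $|\zeta|<1$, Lemma 1 provides two moves.

- (i) Multiply one content by $\zeta$.
- (ii) Keep the sum of two contents and multiply their difference by $\zeta$. For this, apply the same exchanges to the two first agents and to the two second agents.

*Splitting.* We can change $(z,0)$ to $(\alpha,\beta)$ whenever $|\alpha|^2+|\beta|^2<|z|^2$. Indeed, move (ii) gives $\big(z\frac{1+\zeta}2,z\frac{1-\zeta}2\big)$. For $\zeta=e^{2\mathrm i\psi}$ with $0<\psi<\pi/2$, the moduli would be $|z|\cos\psi$ and $|z|\sin\psi$. Choose $\psi$ so that these exceed $|\alpha|$ and $|\beta|$, shrink $\zeta$ slightly, and finish with move (i).

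*Merging.* We can change $(\alpha,\beta)$ to $(z,0)$ whenever $|z|^2<|\alpha|^2+|\beta|^2$. After a preliminary splitting, we may assume $\alpha\beta\ne0$. By move (i), make the angle between the contents slightly obtuse, losing so little that

$$|z|<|\alpha+\beta|<|\alpha-\beta|.$$

Move (ii) with $\zeta=(\alpha+\beta)/(\alpha-\beta)$ gives $(\alpha+\beta,0)$. Finish with move (i).

Now merge all contents into one cell, and then split off the entries of $b$. Each stage can lose arbitrarily little norm, so $\|b\|<\|a\|$ suffices. ∎

Lemma 2 handles a single unknown number $\xi$. The next lemma handles several.

**Lemma 3.** *For every $g\ge1$ there are a power of two $P_g$ and a constant $C_g$ with the following property. Let $M$ be a gate of length at most $g$. Take a processor of $P_g$ agents with equal real parts, input cells with values $\xi$, and output cells, all disjoint. Then at most $C_g$ exchanges give the output cells the values $\kappa M\xi$, give the input cells the value zero, and leave every real part as it was.*

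*If the processor agents and the centers of all these cells have a common imaginary part at the start, the same holds at the end.*

*Proof.* Transfer each input to its own cell in the processor. The real parts there are equal, so the contents are $\mathrm i\xi/2$. Use Lemma 1 to change them to $\xi/4$. Then average the imaginary parts over the processor.

The processor is now in *normal form*: for some $c$, the list is held as the real contents of cells with center $c$, and every other agent has state $c$.

Let $\theta=2^{-1/g}$. We claim that each operation of Definition 4, followed by multiplication of the whole list by $\theta$, can be performed so that normal form is restored. Operation (b) and the scaling of uninvolved entries follow from Lemma 1. Their cost is bounded in terms of $\theta$, whatever the multiplier. For (c), take two idle agents. For (d), exchange along $1$ inside the cell.

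For (a), call the two entries $\eta_1,\eta_2$. Choose $\vartheta\in(0,1)$ and an integer $s\ge2$ such that $\vartheta^2>\theta$ and $\vartheta\sqrt{1-1/s}>\theta$. Using idle agents and Lemma 2, spread each $\eta_j$ over $s$ cells of content $\vartheta\eta_j/\sqrt s$. Put

$$u=\frac{\vartheta(\eta_1+\eta_2)}{2\sqrt s},\qquad w=\frac{\vartheta(\eta_1-\eta_2)}{2\sqrt s}.$$

There are now $s$ agents in each of the four states $c\pm u\pm w$.

Pair these agents anew, as $s$ cells with center $c+u$ and $s$ cells with center $c-u$, all of content $w$. In each family, Lemma 2 produces one cell of content

$$w'=\vartheta\sqrt s\,w=\tfrac12\vartheta^2(\eta_1-\eta_2)$$

and $s-1$ cells of content zero. Exchange along $1$ between the agents at $c+u+w'$ and $c-u+w'$. Do the same for those at $c+u-w'$ and $c-u-w'$.

The $4s$ agents can now be paired into two cells of content $w'$ and $2s-2$ cells of content $u$, all with center $c$. The first family holds $(\eta_1-\eta_2)/\sqrt2$ times a fixed vector of norm $\vartheta^2$. The second holds $(\eta_1+\eta_2)/\sqrt2$ times a fixed vector of norm $\vartheta\sqrt{1-1/s}$. Both norms exceed $\theta$. Lemma 2 therefore leaves one cell of content $\theta(\eta_1\mp\eta_2)/\sqrt2$ in each family and returns all other agents to $c$. This proves the claim, using at most $2g+4s$ agents.

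Pad $M$ with trivial operations so that it has exactly $g$ of them. Performing them gives the contents $\theta^gM\xi/4=M\xi/8$. Change these to $\mathrm iM\xi/16$ by Lemma 1, which also restores the real parts. Transferring them to the output cells gives $M\xi/32$.

Under the hypothesis of the last assertion, transfers preserve the common imaginary part of the centers, and $\operatorname{Im}c$ equals it. At the end, every cell used inside the processor has value zero, so the assertion follows. ∎

We now need an expander $W$ for which a program can compute $W-J$ multiplied by a factor greater than one. A small value of $\|W-J\|$ does not by itself provide such a program. We use the iterated zig-zag construction of Reingold, Vadhan and Wigderson [15], and turn its spectral analysis into a program. The bookkeeping of scale factors resembles that of block encodings [5].

**Lemma 4.** *There are powers of two $r,q\ge4$ and matrices $W_j$ of order $q^j$, for $j\ge0$, with the following properties. Each $W_j$ is a mean of $r$ permutation matrices. The matrix $\Lambda(W_j-J)$ is computed by a program with at most $q^j$ instructions, whose gates have length bounded independently of $j$.*

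*Proof.* Let $h$ be a large power of two, and put $r=h^2$ and $q=h^4$. Following [2], let $H$ be the mean of $h$ independent, uniformly random translations of the group $\mathbb F_2^{\log_2q}$. This matrix is diagonal in the Walsh basis, and each nontrivial eigenvalue is a mean of $h$ independent random signs. By Hoeffding's inequality,

$$\Pr\big(\|H-J_q\|>\Lambda^{-2}\big)\le2h^4\exp(-h\Lambda^{-4}/2)<1$$

for large $h$. Fix $h$ and $H$ such that $R=H-J_q$ has norm at most $\Lambda^{-2}$. Then $H$, $J_q$ and $\Lambda^2R$ are gates.

Put $W_0=1$. Then $W_0-J=0$, which takes one instruction. Given $W_j$, write $W_j^2=\frac1q\sum_{c=1}^q\Pi_c$ and define the permutation matrix $S=\sum_c\Pi_c\otimes e_ce_c^\top$. For a matrix $M$ of order $q$, write $\tilde M=I_{q^j}\otimes M$. Set

$$W_{j+1}=\tilde HS\tilde H.$$

This is a mean of $h^2=r$ permutation matrices. Let $E=I_{q^j}\otimes q^{-1/2}\mathbf 1_q$. Since $\tilde J_qS\tilde J_q=W_j^2\otimes J_q$ and $W_j^2-J=(W_j-J)^2$, we have

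$$W_{j+1}-J=E(W_j-J)^2E^\top+\tilde RS\tilde H+\tilde J_qS\tilde R.\tag{3}$$

The program has three stages. First, to each of the $q^j$ groups of $q$ entries, apply the gate

$$\xi\mapsto\tfrac12\big(q^{-1/2}\mathbf 1^\top\xi,\ H\xi,\ \Lambda^2R\xi\big).$$

Second, run the program for $\Lambda(W_j-J)$ twice on the list of first components. Reorder each of the other two lists by $S$. Third, to each group apply the gate

$$(u,w,w')\mapsto\tfrac12\big(q^{-1/2}u\mathbf 1+\Lambda^2Rw+J_qw'\big).$$

Each term of (3) appears with the factor $(\kappa/2)^2\Lambda^2=\Lambda$. By induction, the number of instructions is at most $4q^j\le q^{j+1}$. ∎

The next lemma recovers the deviations from the mean out of local differences. Its recursion follows the pattern of coarse-grid correction in multigrid methods [3], but here it is exact.

**Lemma 5.** *There is a power of two $\Delta$ with the following property. For every $m=q^\ell$ with $\ell\ge1$, there are a multigraph $X$ on $\underline m$ with degrees less than $\Delta$, and a matrix $F$ with $FB=\gamma(I-J_m)$. The matrix $F$ is computed by a program with $O(m)$ instructions and gates of bounded length.*

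*Proof.* Put $\gamma'=\gamma^2/\sqrt q$, and fix $t\ge1$ with $\Lambda^t\gamma'\ge1$. Let $V_\ell=\underline m$. Choose pairwise disjoint subsets $V_0,\dots,V_{\ell-1}$ of $\underline m$ with $|V_j|=q^j$. Index $W_j$ by $V_j$, and choose $q$-to-one maps $p_j:V_j\to V_{j-1}$.

For each $j\ge1$ and $u\in V_j$, give $X$ the edge $(u,p_j(u))$. Also give it the $r^t$ edges $(u,\pi(u))$, where $\pi$ runs over the permutations whose mean is $W_j^t$. Every vertex lies in at most two of the sets $V_j$, so its degree is at most $2(2r^t+q+1)$. Let $\Delta$ be a larger power of two.

For $y\in\mathbb R^m$, let $y_j$ be its restriction to $V_j$, and put $z_j=(I-J)y_j$. Thus $z_0=0$ and $z_\ell=(I-J)y$. For $j\ge1$, define

$$f_j(u)=y(u)-y(p_j(u))+z_{j-1}(p_j(u)),\qquad u\in V_j.$$

The vector $f_j-y_j$ is constant, and $(W_j-J)^t=W_j^t-J$ annihilates constants. Hence

$$z_j=(I-W_j^t)y_j+(W_j-J)^tf_j.\tag{4}$$

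The program starts from the list $By$ and appends $\gamma z_0=0$. It then obtains $\gamma z_j$ from $\gamma z_{j-1}$ as follows.

1. For each fiber of $p_j$, use one gate that forms $(2q)^{-1/2}\gamma f_j$ on that fiber. Its inputs are $q$ entries of $By$ and one entry of $\gamma z_{j-1}$. With the factor $\kappa$, the result is $\gamma'f_j$.
2. Run the program of Lemma 4 $t$ times, obtaining $\Lambda^t\gamma'(W_j-J)^tf_j$.
3. For each $u\in V_j$, use one gate that forms $z_j(u)/\sqrt2$ according to (4). The first term is the mean of $r^t$ entries of $By$. The second is an output of stage 2 multiplied by $(\Lambda^t\gamma')^{-1}\le1$. With the factor $\kappa$, the result is $\gamma z_j(u)$.

Every entry is consumed exactly once, and level $j$ takes $O(q^j)$ instructions. Let $F$ be the matrix computed by the whole program. ∎

*Proof of Theorem 1.* We first construct passes in which every agent takes part in $O(1)$ exchanges.

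*Choice of constants.* Let $m=q^\ell$ and $W=W_\ell$. For $K\ge\Delta$, the matrix $N$ is symmetric and stochastic, with at most $\Delta$ nonzero entries in each row. Two layers of $m$ instructions compute $\kappa^2\Delta^{-1}N$: the first copies and scales the entries, and the second adds them.

Concatenate the programs for the following matrices, in this order:

$$F,\quad \kappa^2\Delta^{-1}N,\quad \Lambda(W-J)\ \ (\tau\text{ times}),\quad \kappa^2\Delta^{-1}N,\quad F^\top,\quad \kappa\beta I.$$

The result is a program for $Z$ provided that

$$\beta=-\frac{32K\Delta^2}{\gamma^2\kappa^5\Lambda^\tau}\quad\text{lies in }[-1,1].\tag{5}$$

Each factor has $O(m)$ inputs and $O(m)$ instructions. The parameters $K$ and $\tau$ affect only the multipliers in operation (b) and the number of repetitions. There are therefore integers $g$ and $w$, independent of $m$, $K$ and $\tau$, such that every gate has length at most $g$ and the list never has more than $wm$ entries.

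Reserve $\Delta$ roles for ports, $P_g$ for the processor and $6w$ for memory. Choose a power of two $K\ge\max\{r,\Delta+P_g+6w\}$. Finally, choose $\tau$ so that (5) holds. All these constants are absolute.

*Property (P1).* Let $y\in\mathbb R^m$ list the real parts of the blocks after line 1. In line 2, the three exchanges give the port cell of the edge $e$ the successive contents

$$\tfrac12(By)_e,\qquad \tfrac{1+\mathrm i}4(By)_e,\qquad \tfrac{\mathrm i}4(By)_e.$$

The memory thus receives $By/8$. The real parts of the first and second port change by $-\frac12(By)_e$ and $\frac12(By)_e$, respectively. After averaging, the blocks have real parts $Ny$.

By Lemma 3, line 3 stores $ZBy/8$ and leaves the real parts unchanged. Line 4 preserves the stored values and changes the real parts to $y'=W^\tau Ny$.

In line 5, the port cells receive the values $z=ZBy/16$. The three exchanges give the successive contents $\mathrm iz_e$, $\frac{1+\mathrm i}2z_e$ and $\frac12z_e$. The real parts of the two ports change by $\pm\frac12\big(z_e-(By')_e\big)$. The final real parts of the blocks are therefore

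$$Ny'+\frac{B^\top z}{2K}=\Big(NW^\tau N+\frac{B^\top ZB}{32K}\Big)y.$$

Since $FB=\gamma(I-J)$ and $NJ=JN=J$, definition (2) gives

$$\frac{B^\top ZB}{32K}=-(I-J)N(W^\tau-J)N(I-J)=J-NW^\tau N.$$

The final real parts are thus $Jy$, which proves (P1).

*Property (P2).* Suppose that all imaginary parts initially equal $c$. Between operations, every agent then has imaginary part $c$, except that the two agents of a cell holding a value $\xi$ have imaginary parts $c\pm\xi$. This is preserved by exchanges along $1$, by the exchanges inside port cells, by transfers, and by Lemma 3. At the end no cell holds a value, so (P2) follows.

*Number of exchanges.* There are $O(m)$ instructions, so each processor performs $O(1)$ of them. There are $3wm$ memory cells. At most $2wm$ are occupied at once, even if the inputs and outputs of the current instruction are both counted. At least $wm$ cells are thus always free. Only $O(m)$ values are ever stored, so a least-used free cell has been used $O(1)$ times. All other parts of Algorithm 1 involve each agent $O(1)$ times.

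*Powers of two.* Let $n$ be a power of two. If $n<Kq$, use the hypercube. Otherwise choose $\ell\ge1$ with $Kq^\ell\le n<Kq^{\ell+1}$. Divide the agents into groups of size $Kq^\ell$, and run Algorithm 1 on each. Then partition the agents into sets with one member from each group, and average the real parts in each set. The size of these sets is a power of two less than $q$.

*Arbitrary $n$.* Otherwise, write $n=s+p$, where $s$ is a power of two and $0<p<s$. Run a pass on the first $s$ agents, and then on the last $s$ agents. The first $p$ agents now have a common real part $a$, and the others have a common real part $b$.

Write $ps/n=j+f$, where $j$ is an integer and $0\le f<1$. Then $0\le j\le p-1$. Take one agent of each kind and exchange along $\mathrm i$, so that their difference is real. Apply Lemma 1 with $\zeta=|2f-1|$, which takes two exchanges. One of the two agents, determined by $f$ alone, now has real part $fa+(1-f)b$.

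Let $U$ consist of this agent, $j$ untouched agents of the first kind, and $s-1-j$ untouched agents of the second kind. The mean real part over $U$ is $(pa+sb)/n$, which is the global mean. Run a pass on $U$, and then on any set of $s$ agents containing the complement of $U$. All real parts now equal the global mean. Each stage preserves agreement of the imaginary parts, so the whole sequence is a pass.

*Arbitrary $D$.* Two passes average a coordinate plane exactly and leave the other coordinates unchanged. Cover the $D$ coordinates by $\lceil D/2\rceil$ planes, and treat these in turn with the same schedule. Each agent has $O(1)$ partners and takes part in $O(D)$ exchanges. ∎

**Remark 1.** The constant is enormous: the union bound in Lemma 4 already asks for $q>2^{190}$. Theorem 1 determines the order of the cost. It does not improve on the hypercube at practical network sizes.

## 5. Communication Cost Analysis

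We first show that Theorem 1 has the optimal order, and that orthogonal weights cannot match it. Part 2 below is the standard entropy argument (compare [4, 9, 12]), and part 3 is the argument of [16]. Both are included for comparison in our model.

**Theorem 2.** *The following statements hold for every $D\ge1$.*

1. *On every graph, an exact schedule has cost at least $D(n-1)$.*
2. *On every graph, an orthogonal schedule with $\|\Phi-J_n\otimes I_D\|\le\varepsilon$ has cost at least*
$$\frac{Dn}2\log_2\frac1{\varepsilon^2+1/n}.$$
3. *An orthogonal schedule of exchanges can be exact only if $n$ is a power of two.*
4. *On a path with $n\ge3$ agents, no orthogonal schedule is exact.*

*Proof.* For part 1, write $I-\Phi=\sum_k\sigma L(k)\Phi_k$, where $\Phi_k$ is the product of the steps before step $k$. The rank of this sum is at most the cost. For an exact schedule, the rank is $D(n-1)$.

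For the other parts, pass to the common eigenbasis. Each coordinate then evolves separately. Its step matrices $Q$ are symmetric, with row sums one and nonnegative off-diagonal entries. They are positive semi-definite, so their diagonals are nonnegative and they are doubly stochastic. The cost is the number of active edges, summed over steps and coordinates.

Fix a coordinate, and let $p_i$ be the rows of the product of its steps so far. Let $\mathsf h$ denote entropy in bits, and let $\deg i$ be the number of active edges at $i$ in the next step $Q$. Then

$$\mathsf h\Big(\sum_jQ_{ij}p_j\Big)\le\sum_jQ_{ij}\mathsf h(p_j)+\log_2(1+\deg i).$$

Since $\log_2(1+\deg i)\le\deg i$, the sum $\sum_i\mathsf h(p_i)$ grows by at most twice the number of active edges. It starts at zero. At the end, $\|p_i\|^2\le\varepsilon^2+1/n$, and Jensen's inequality gives $\mathsf h(p_i)\ge-\log_2\|p_i\|^2$. Summing over coordinates proves part 2.

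For exchanges, all entries of the product are dyadic rationals. They can equal $1/n$ only if $n$ is a power of two, which proves part 3.

For part 4, test $\sigma L\preceq I$ on the vectors $(e_i-e_j)\otimes v$. This shows that every schedule satisfies

$$\sigma A_{ij}(k)\preceq\tfrac12I.\tag{6}$$

In one coordinate on the path, the consecutive differences $\delta_e=x_{e+1}-x_e$ thus evolve by

$$\delta_e'=(1-2a_e)\delta_e+a_{e-1}\delta_{e-1}+a_{e+1}\delta_{e+1},\qquad0\le a_e\le\tfrac12,$$

where terms for nonexistent edges are omitted. Suppose that all differences are nonnegative and $\delta_e>0$. All new differences are then nonnegative. If $a_e<\frac12$, then $\delta_e'>0$. If $a_e=\frac12$, an adjacent difference is positive after the step. An increasing initial state therefore never reaches consensus. ∎

Without orthogonality, neither the number of agents nor the shape of a connected graph prevents exactness.

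**Theorem 3.** *Let $D\ge2$. Every connected graph on $n$ agents has an exact schedule of $O(Dn^3)$ exchanges. On the path, every exact schedule has cost at least $Dn(n^2-1)/6$.*

*Proof.* (Upper bound) It suffices to treat a tree with $D=2$. We first show that any one prescribed vector $x\in\mathbb C^n$ with zero sum can be sent to zero by $O(n^3)$ exchanges.

Let $\epsilon\in[\frac1{2n},1]$. By Lemma 1 with $\zeta=2\epsilon-1$, $O(n)$ exchanges on an edge change the prescribed vector by the *move*

$$(x_i,x_j)\mapsto\big(\epsilon x_i+(1-\epsilon)x_j,\ (1-\epsilon)x_i+\epsilon x_j\big).$$

Let $u=\operatorname{Re}x$, and take a leaf. We show how to make its entry zero. By symmetry, assume that this entry is positive. Let $-\mu<0$ be the least entry of $u$. The positive entries then sum to at most $(n-1)\mu$.

Apply the move with $\epsilon=\frac1{2n}$ successively along the path from a least entry to the leaf. If this path has $p\le n-1$ edges, the real part at the leaf ends up at most

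$$-(1-\epsilon)^p\mu+\epsilon(n-1)\mu\le-\mu+2\epsilon(n-1)\mu<0.$$

With $\epsilon=1$ in the last move, it would have stayed positive. Some intermediate parameter in the last move therefore makes it zero.

Delete the leaf and repeat. After $O(n^2)$ moves all real parts vanish. Moves preserve this property, so the imaginary parts can be treated in the same way. The total is $O(n^3)$ exchanges.

Now let $T(e)$ be the number of exchanges needed for exactness, in the worst case over trees with $e$ edges. Clearly $T(1)=2$. For $e\ge2$, each branch at a centroid has at most $\lfloor(e+1)/2\rfloor\le2e/3$ edges. Take a branch with at least $e/3$ edges if there is one. Otherwise, collect branches until they first have at least $e/3$ edges. This splits the tree into two subtrees that share one vertex and have $e_1,e_2\le2e/3$ edges, with $e_1+e_2=e$.

Average the first subtree exactly, and then the second. The state is now constant on the second subtree and constant on its complement. States with zero sum have thus been mapped into a real subspace of dimension two. Sending one nonzero vector of this subspace to zero leaves an image of dimension at most one. Doing so once more gives an exact schedule. The number of exchanges is at most

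$$T(e_1)+T(e_2)+O(e^3).$$

Since $e_1^3+e_2^3\le\frac49e^3$, induction gives $T(e)=O(e^3)$.

(Lower bound) Write $M_k=\sigma L(k)$, and let $x(0)$ have zero sum. Because $0\preceq M_k\preceq I$,

$$x(k)^\top M_kx(k)\le\|x(k)\|^2-\|x(k+1)\|^2.$$

Exactness gives $x(0)=\sum_kM_kx(k)$. By the Cauchy–Schwarz inequality,

$$\|x(0)\|^2=\sum_kx(0)^\top M_kx(k)\le\Big(\sum_kx(0)^\top M_kx(0)\Big)^{1/2}\|x(0)\|.$$

Thus $\|x(0)\|^2\le\sum_kx(0)^\top M_kx(0)$. Apply this to $x_i(0)=\big(i-\frac{n+1}2\big)e_l$ and sum over $l\in\underline D$. This gives

$$\frac{Dn(n^2-1)}{12}\le\sum_k\sum_{i=1}^{n-1}\operatorname{tr}\big(\sigma A_{i,i+1}(k)\big).$$

By (6), the right side is at most half the cost. ∎

**Remark 2.** The periodic weights of [13] satisfy the strict bound $\sigma L(k)\prec I$. Every step is then invertible, so exactness in finite time is impossible. The separation nevertheless persists. Multiply all weights of an exact schedule with $T$ steps by $1-\delta$, where $0<\delta<1$. The strict bound now holds. Each step changes by at most $\delta$ in norm and remains a contraction, so the error is at most $T\delta$. In the setting of Theorem 1, every positive accuracy is thus reached at cost $O(Dn)$. By Theorem 2, orthogonal weights need cost $\frac12Dn(\log_2n-1)$ even for accuracy $n^{-1/2}$.

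**Remark 3.** The privacy argument of [13, Theorem 4] compares two executions that give the adversary the same observations at $k=0$ and have the same state at $k=1$. Such executions remain indistinguishable under any state-independent schedule run from $k=1$ onward. The schedules of Theorems 1 and 3 therefore retain whatever privacy that first step provides.

## 6. Example

Consider three agents on a triangle, with $D=2$. By Theorem 2, no orthogonal schedule of exchanges is exact. Let the first coordinates be $a,b_1,b_2$, and put $b=(b_1+b_2)/2$ and $\bar a=(a+2b)/3$.

| Step | Agents | Direction | First coordinates afterwards |
|---|---|---|---|
| 1 | 2, 3 | $(1,0)$ | $a,\ b,\ b$ |
| 2 | 1, 2 | $(0,1)$ | $a,\ b,\ b$ |
| 3 | 1, 2 | $(\sqrt2,-1)$ | $(2a+b)/3,\ \bar a,\ b$ |
| 4 | 1, 2 | $(0,1)$ | $(2a+b)/3,\ \bar a,\ b$ |
| 5 | 1, 3 | $(1,0)$ | $\bar a,\ \bar a,\ \bar a$ |

After steps 2, 3 and 4, the difference $x_1-x_2$ equals $(a-b)(1,0)$, $\frac{a-b}3(1,\sqrt2)$ and $\frac{a-b}3(1,0)$, respectively. The net effect on the second coordinates is to average those of agents 1 and 2. The five steps are therefore a pass. Repeating them with the axes interchanged gives the exact average after ten exchanges.

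## 7. Concluding Remarks

This paper examined switching low-rank weights without an orthogonality constraint. With at least two coordinates, exact average consensus costs $\Theta(Dn)$ on complete graphs and on suitable graphs of bounded degree. It costs $\Theta(Dn^3)$ in the worst case over connected graphs. Virtual states, introduced in [13] for concealment, can thus also reduce communication.

The schedules are designed in advance with knowledge of the whole network. It remains open whether linear cost can be achieved with a moderate constant, within $O(\log n)$ parallel rounds for fixed $D$, or on every expander of bounded degree.

## References

[1] Y. Aharonov, M. Vardi. Meaning of an individual "Feynman path". *Physical Review D* 21, 1980.

[2] N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms* 5, 1994.

[3] A. Brandt. Multi-level adaptive solutions to boundary-value problems. *Mathematics of Computation* 31, 1977.

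[4] S. Chatterjee, P. Diaconis, A. Sly, L. Zhang. A phase transition for repeated averages. *Annals of Probability* 50, 2022.

[5] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *ACM Symposium on Theory of Computing*, 2019.

[6] J. M. Hendrickx, G. Shi, K. H. Johansson. Finite-time consensus using stochastic matrices with positive diagonals. arXiv:1302.6668.

[7] X. Jiang, E. D. H. Nguyen, C. A. Uribe, B. Ying. Sparse factorization of the square all-ones matrix of arbitrary order. arXiv:2401.14596.

[8] K. Jung, D. Shah, J. Shin. Distributed averaging via lifted Markov chains. arXiv:0908.4073.

[9] C.-K. Ko. *On Matrix Factorization and Scheduling for Finite-time Average-consensus*. Ph.D. thesis, California Institute of Technology, 2010.

[10] C.-K. Ko, X. Gao. On matrix factorization and finite-time average-consensus. *IEEE Conference on Decision and Control*, 2009.

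[11] Y. Liu, B. Li, B. D. O. Anderson, G. Shi. Clique gossiping. arXiv:1706.02540.

[12] R. Movassagh, M. Szegedy, G. Wang. Repeated averages on graphs. arXiv:2205.04535.

[13] L. Pan, H. Shao, Y. Lu, M. Mesbahi, D. Li, Y. Xi. Vector-valued privacy-preserving average consensus. arXiv:2209.10786.

[14] L. Pan et al. Consensus on matrix-weighted time-varying networks. arXiv:2001.11179.

[15] O. Reingold, S. Vadhan, A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Annals of Mathematics* 155, 2002.

[16] G. Shi, B. Li, M. Johansson, K. H. Johansson. Finite-time convergent gossiping. *IEEE/ACM Transactions on Networking* 24, 2016.

[17] Q. V. Tran, M. H. Trinh, H.-S. Ahn. Discrete-time matrix-weighted consensus. arXiv:2006.15530.

[18] M. H. Trinh, H.-S. Ahn. Theory and applications of matrix-weighted consensus. arXiv:1703.00129.
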